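\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,hyperref}

\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{{\bm{\lambda}}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bep}{\bm{\varepsilon}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\br}{\bm{r}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\mc}{\mathcal}
\newcommand{\full}{\widehat{\bth}_\bla(z^n)}
\newcommand{\loo}{\widehat{\bth}_\bla(z^{n\setminus i})}
\newcommand{\aloo}{\widetilde{\bth}^{(i)}_\bla(z^n)}
\newcommand{\Hloo}{\widehat{\mc{H}}_{z^{n\setminus i}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On Approximate Cross Validation in Parametric Learning:\\
A Proof by One Expansion}
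\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error made in parametric learning when the leave-one-out estimator is replaced by one Newton step from the full-sample estimator. Beirami, Razaviyayn, Shahrampour, and Tarokh call this procedure approximate leave-one-out cross validation (ALOOCV). Their main theorem expresses the error exactly through two third-order remainders, shows that deleting a sample moves the estimator by $O_p(1/n)$, and shows that the Newton step is accurate to $O_p(1/n^2)$. In this paper, we first read all three statements off a single linear equation, which comes from one Taylor expansion. No stability lemma, curvature bound on a neighborhood, fixed point, or self-bounding estimate is needed. Then we show by an example that the uniformity in the data that the original proof uses tacitly, and that we state explicitly, cannot be omitted.
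\end{abstract}

\section{Introduction}

A learner observes i.i.d.\ samples $z^n=(z_1,\ldots,z_n)$ from an unknown distribution on a compact set $\mc{Z}$, and has to pick a parameter $\bth$ from a compact convex set $\Theta\subseteq\mathbb{R}^k$. Given a loss function $\ell$, the choice is judged by the risk
\[
\mc{L}(\bth)\triangleq E\{\ell(z;\bth)\},
\]
which is taken to be finite. The learner minimizes a regularized training loss and would then like to know the risk of the result. Leave-one-out cross validation (LOOCV) estimates it by refitting $n$ times, each time testing on the one sample that was withheld. ALOOCV replaces every refit by a Newton step. Its justification is Theorem~1 of Beirami et al.~\cite{beirami}, which consists of an exact formula for the error of the step and two rates of convergence.

\medskip
\noindent{\bf Contribution:}
Our first contribution is a shorter proof of that theorem, including the exact formula. The original proof expands the gradient around the leave-one-out estimator. This produces a Hessian at the wrong point, and a second expansion is needed to move it. We expand once, around the full-sample estimator. The two remainders of~\cite{beirami} can then be evaluated at the same intermediate points, where the second is exactly twice the first. The same expansion, read as a linear equation in the displacement of the estimator, gives both rates.

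Our second contribution concerns the hypotheses. The rates in~\cite{beirami} rely on bounds for the derivatives of the loss across samples. We use an integrable bound, which is automatic when the derivatives are continuous on $\mc{Z}\times\Theta$. We also prove that the $O_p(1/n^2)$ rate is false if smoothness is only required for each $z$ separately.

\medskip
\noindent{\bf Related work:}
One-step deletion formulas go back at least to Pregibon~\cite{pregibon}. Wilson, Kasy, and Mackey~\cite{wilson} bound the error of ALOOCV in finite samples by comparing the minimizers of nearby objectives under a global curvature condition. Sekhari et al.~\cite[Lemma~3]{sekhari} give a similar bound for strongly convex losses. Kuchibhotla~\cite{kuchibhotla} uses the Banach fixed point theorem, and Rubinstein and Hopkins~\cite{rubinstein} need curvature only near the Newton step. Recent work treats nonsmooth penalties in high dimensions~\cite{bellec,lin}. These finite-sample and high-dimensional guarantees are outside the scope of the theorem considered here.

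The closest arguments to ours are those of Rahnama Rad and Maleki~\cite{rad} and Giordano et al.~\cite{giordano}, who write the displacement as the solution of a linear system whose matrix is an integrated Hessian. We owe the linear-system viewpoint to these papers. The device of absorbing a quadratic Taylor remainder into the coefficient matrix is older still. It is how Cram\'er~\cite{cramer} proves asymptotic normality of the maximum likelihood estimator; see also~\cite[Theorem~5.41]{vaart}, which uses the same kind of integrable bound. What we add is that this device, applied between the two estimators, also yields the two-remainder formula of~\cite{beirami}, so that the whole theorem reduces to one equation. The proofs below rely on none of the cited results.

\section{Problem Setup}

We keep the notation of~\cite{beirami}. Vectors are columns, $[n]\triangleq\{1,\ldots,n\}$, and $\widehat e_\kappa$ is the $\kappa$-th standard unit vector. All derivatives are taken in $\bth$, with $\partial_\kappa\triangleq\partial/\partial\theta_\kappa$. For a matrix, $\lVert\cdot\rVert_\infty$ is the largest absolute row sum. ``With high probability'' means with probability tending to one as $n\to\infty$.

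\begin{definition}[regularized loss function]
For regularizers $\br=(r_1,\ldots,r_M)^\top$ and a fixed vector of weights $\bla\in\mathbb{R}^M$, set
\[
w_n(z;\bth,\bla)\triangleq\ell(z;\bth)+\frac1n\bla^\top\br(\bth).
\]
\end{definition}

\begin{definition}[full-sample/leave-one-out estimator]\label{def:est}
For every sample size, fix a measurable choice of
\[
\full\in\arg\min_{\bth\in\Theta}\sum_{j\in[n]}w_n(z_j;\bth,\bla).
\]
Let $z^{n\setminus i}$ be the sample with $z_i$ deleted. Applying the same rule to it gives
\[
\loo\in\arg\min_{\bth\in\Theta}\sum_{j\ne i}w_{n-1}(z_j;\bth,\bla).
\]
\end{definition}

Each objective contains one full copy of $\bla^\top\br$, so the two differ by exactly $\ell(z_i;\bth)$. Throughout, the index $i\in[n]$ is nonrandom and may depend on $n$.

\section{Approximate Leave-One-Out Cross Validation (ALOOCV)}

The Newton step and its analysis involve two matrices.

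\begin{definition}[Hessian/leave-one-out Hessian]\label{def:hess}
Set
\[
\mc{H}(\bth)\triangleq\nabla^2\mc{L}(\bth),\qquad
\Hloo(\bth,\bla)\triangleq\frac1{n-1}\sum_{j\ne i}\nabla^2w_{n-1}(z_j;\bth,\bla).
\]
\end{definition}

\begin{assumption}\label{ass}
The following hold.
\begin{enumerate}[(a)]
\item $\full$ converges in probability to a point $\bth^*$ in the interior $\Theta^\circ$.
\item $w_n(z;\cdot,\bla)$ is of class $C^3$ for all $z$ and $n$. Its derivatives are dominated in the following sense: on some closed ball $B\subset\Theta^\circ$ centered at $\bth^*$, all partial derivatives of $\ell(z;\cdot)$ of orders one to three have absolute value at most $K(z)$, where $E\{K(z)\}<\infty$.
\item $\mc{H}(\bth^*)\succ0$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of~\cite{beirami} with the domination written out. That paper takes $\mc{Z}$ and $\Theta$ compact and the derivatives continuous. When continuity is joint in $(z,\bth)$, domination holds with a constant $K$. Section~\ref{sec:reading} shows that the theorem fails if only continuity in $\bth$ is meant. Note that $\ell(z;\cdot)$ and $\bla^\top\br$ are $C^3$, since they are linear combinations of $w_1$ and $w_2$.

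\begin{theorem}[{\cite[Theorem~1]{beirami}}]\label{thm}
Under Assumption~\ref{ass}, the following holds with high probability. The inverse in
\begin{equation}\label{eq:step}
\aloo\triangleq\full+\frac1{n-1}\Big(\Hloo\big(\full,\bla\big)\Big)^{-1}\nabla\ell\big(z_i;\full\big)
\end{equation}
exists, and
\begin{equation}\label{eq:exact}
\loo-\aloo=\frac1{n-1}\Big(\Hloo\big(\full,\bla\big)\Big)^{-1}\big(\bep^{1}-\bep^{2}\big).
\end{equation}
Here, with $\bde\triangleq\loo-\full$,
\begin{align}
\bep^{1}&\triangleq\frac12\sum_{j\ne i}\sum_{\kappa\in[k]}
\Big[\bde^\top\,\partial_\kappa\nabla^2w_{n-1}(z_j;\bze^{j,1}_{\kappa},\bla)\,\bde\Big]\widehat e_\kappa,\label{eq:e1}\\
\bep^{2}&\triangleq\sum_{j\ne i}\sum_{\kappa,\nu\in[k]}
\Big[\delta_\nu\,\partial_\kappa\partial_\nu\nabla^\top w_{n-1}(z_j;\bze^{j,2}_{\kappa,\nu},\bla)\,\bde\Big]\widehat e_\kappa,\label{eq:e2}
\end{align}
for some points $\bze^{j,1}_{\kappa}$ and $\bze^{j,2}_{\kappa,\nu}$ on the segment from $\full$ to $\loo$. Moreover,
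\begin{align}
\lVert\full-\loo\rVert_\infty&=O_p(1/n),\label{eq:rate1}\\
\lVert\loo-\aloo\rVert_\infty&=O_p(1/n^2).\label{eq:rate2}
\end{align}
\end{theorem}

The proof is given in the appendix. In words, the true displacement and the Newton step solve linear systems with the same right-hand side, which has size $O_p(1/n)$. The two matrices have the same invertible limit and differ by $O_p(\lVert\bde\rVert_\infty)$. Because the argument uses so little, two extensions come at no cost.

\begin{corollary}
\begin{enumerate}[(i)]
\item Theorem~\ref{thm} remains true if $\mc{H}(\bth^*)$ is merely nonsingular and the two estimators are any stationary points of their objectives that converge in probability to $\bth^*$.
\item Suppose a nonrandom set $S$ of $q\le n/2$ samples is left out. Replace $n-1$ by $n-q$, the sums over $j\ne i$ by sums over $j\notin S$, and $\ell(z_i;\cdot)$ by $\sum_{s\in S}\ell(z_s;\cdot)$. Then Theorem~\ref{thm} holds with the rates $O_p(q/n)$ and $O_p(q^2/n^2)$.
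\end{enumerate}
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm} uses minimality only to get stationarity, and positive definiteness only to get invertibility. This gives (i). In (ii), the only estimate that changes is the one for the left-out gradient. Its norm is at most $\sum_{s\in S}K(z_s)$, which is $O_p(q)$ by Markov's inequality.
\end{proof}

\section{Reading the Assumptions}\label{sec:reading}

At three places, the definitions and hypotheses printed in~\cite{beirami} have to be read together with the proof given there. We record them to show that Theorem~\ref{thm} gives up nothing that was established in that paper. The proof of Theorem~\ref{thm} does not depend on this section.

\medskip
\noindent{\bf Uniformity in the data:}
The original proof uses the estimate $\lVert\bep^1-\bep^2\rVert_\infty=O_p(n\lVert\bde\rVert_\infty^2)$, which presupposes control of the third derivatives across samples. The formula~\eqref{eq:exact} needs no such control, and our proof of it uses none, provided the inverse exists as is assumed in~\cite{beirami}. The rate~\eqref{eq:rate2} does need it.

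\begin{proposition}\label{prop}
There is a problem with $k=1$ and a loss that is strongly convex and $C^\infty$ in $\theta$, which satisfies all of Assumption~\ref{ass} except domination, and for which $n^2\,|\loo-\aloo|\to\infty$ in probability.
\end{proposition}

The example is in the appendix.

\medskip
\noindent{\bf The domain of the refit:}
Definition~4 of~\cite{beirami} writes the leave-one-out minimum over $\mathbb{R}^k$, while the proof there deduces its consistency from that of the minimizer over $\Theta$. We therefore use $\Theta$ for both. By part (i) of the corollary, the unconstrained refit is covered whenever it converges to $\bth^*$. If it does not, then~\eqref{eq:rate1} is false for it.

\medskip
\noindent{\bf The normalization of the Hessian:}
Definition~5 of~\cite{beirami} has $w_n$ in the leave-one-out Hessian, while the proof there has $w_{n-1}$. The latter is what makes~\eqref{eq:exact} exact, and we adopt it. Using $w_n$ changes the matrix by $-\nabla^2(\bla^\top\br)(\full)/(n(n-1))=O_p(n^{-2})$. This changes~\eqref{eq:step} by $O_p(n^{-3})$, so both rates hold under either convention.

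\section{Comparison with Earlier Proofs}

Every route to Theorem~\ref{thm} under Assumption~\ref{ass} starts from the same facts: both estimators are consistent and stationary, and the empirical Hessian converges. Beyond these, our proof has one step, the expansion~\eqref{eq:key}. We list what the other routes require.

\medskip
\noindent{\bf Two expansions:}
The proof in~\cite{beirami} expands the gradient, expands each entry of the resulting Hessian, and substitutes one expansion into the other. It then shows that the remainder is of smaller order than $\bde$, absorbs it to get~\eqref{eq:rate1}, and returns to the remainder to get~\eqref{eq:rate2}. Our proof has no second expansion, no second family of intermediate points, and no substitution. The absorption becomes the inversion of a convergent matrix.

\medskip
\noindent{\bf Stability followed by a Newton bound:}
The route of~\cite{wilson,sekhari} first bounds $\bde$ by using the curvature of the objective, and then bounds the error of the quadratic approximation. Assumption~\ref{ass} does not supply the global curvature required there, so one must also establish it on a neighborhood and restrict the problem to that neighborhood. This gives the rates but not~\eqref{eq:exact}. We need neither the curvature bound nor the stability estimate.

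\medskip
\noindent{\bf The integrated Hessian:}
The route of~\cite{rad,giordano} inverts the average of the Hessian along the segment between the estimators and compares it with the Hessian at an endpoint. For the two rates alone, it can be made about as short as ours. It does not give~\eqref{eq:exact}--\eqref{eq:e2}, for which the only earlier proof we know is the double expansion above. In our proof that formula is a rearrangement of the equation that gives the rates.

\newpage
\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $m=n-1$, $\ba=\full$, $\bb=\loo$, $f_j=w_m(z_j;\cdot,\bla)$, $\bg=\nabla\ell(z_i;\ba)$, and $H=\Hloo(\ba,\bla)$, so that $\bde=\bb-\ba$. Since $\bb$ has the law of $\widehat{\bth}_\bla(z^{m})$, both $\ba$ and $\bb$ tend to $\bth^*$ in probability. With high probability they lie in $B$, and we work on that event. Being interior minimizers, they satisfy
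\begin{equation}\label{eq:stat}
\sum_{j\ne i}\nabla f_j(\ba)=-\bg,\qquad\sum_{j\ne i}\nabla f_j(\bb)=0.
\end{equation}
Taylor's theorem for the scalar function $\partial_\kappa f_j$ gives a point $\bze_{j\kappa}$ between $\ba$ and $\bb$ with
\[
\partial_\kappa f_j(\bb)-\partial_\kappa f_j(\ba)
=\Big(\nabla^\top\partial_\kappa f_j(\ba)+\tfrac12\,\bde^\top\partial_\kappa\nabla^2f_j(\bze_{j\kappa})\Big)\bde .
\]
Averaging over $j\ne i$ and using~\eqref{eq:stat}, we obtain
\begin{equation}\label{eq:key}
\boxed{\;(H+R)\,\bde=\bg/m,\;}\qquad
\text{where row $\kappa$ of $R$ is }\ \frac1{2m}\sum_{j\ne i}\bde^\top\partial_\kappa\nabla^2f_j(\bze_{j\kappa}).
\end{equation}

Let $C$ bound the third partial derivatives of $\bla^\top\br$ on $B$, and put $\overline K=C+\frac1m\sum_{j\ne i}K(z_j)=O_p(1)$. The definition of $R$ and the mean value inequality give\footnote{The random bound on $R$ is all that the estimates use, so the points $\bze_{j\kappa}$ need not be chosen measurably.}
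\[
\lVert R\rVert_\infty\le k^2\overline K\lVert\bde\rVert_\infty=o_p(1),\qquad
\lVert H-\Hloo(\bth^*,\bla)\rVert_\infty\le k^2\overline K\lVert\ba-\bth^*\rVert_\infty=o_p(1).
\]
By the law of large numbers, $\Hloo(\bth^*,\bla)$ tends in probability to $E\{\nabla^2\ell(z;\bth^*)\}$, which equals $\mc{H}(\bth^*)$ by dominated convergence. Thus $H$ and $H+R$ have the same invertible limit, so their inverses exist with high probability and are $O_p(1)$. As $\lVert\bg\rVert_\infty\le K(z_i)=O_p(1)$, equation~\eqref{eq:key} yields
\begin{align}
\bde&=(H+R)^{-1}\bg/m=O_p(1/n),\nonumber\\
\bb-\aloo&=\bde-H^{-1}\bg/m=-H^{-1}R\,\bde=O_p(\lVert\bde\rVert_\infty^2)=O_p(1/n^2).\label{eq:err}
\end{align}
These are~\eqref{eq:rate1} and~\eqref{eq:rate2}.

Finally, take $\bze^{j,1}_\kappa=\bze^{j,2}_{\kappa,\nu}=\bze_{j\kappa}$ for all $\nu$. Then~\eqref{eq:e1} reads $\bep^1=mR\bde$, and carrying out the sum over $\nu$ in~\eqref{eq:e2} gives $\bep^2=2mR\bde$. Hence $-R\bde=(\bep^1-\bep^2)/m$, and~\eqref{eq:err} is~\eqref{eq:exact}.
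\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $z=(x,u)$ be uniform on $\mc{Z}=[-1,1]\times[0,1]$, and take $\Theta=[-1,1]$ and $\bla=0$. Define the loss by
\[
\ell(z;0)=0,\qquad\ell'(z;0)=x,\qquad\ell''(z;\theta)=2+\arctan(\theta/u),
\]
with $\ell''=2$ when $u=0$. It is $C^\infty$ in $\theta$ for every $z$, and $\frac13\le\ell''\le4$. Bounded convergence gives $\mc{H}(0)=2$. The empirical risk has derivative $\bar x=\frac1n\sum_jx_j$ at $0$ and second derivative at least $\frac13$, so its minimizer has absolute value at most $3|\bar x|=o_p(1)$. Hence Assumption~\ref{ass}, apart from domination, holds with $\theta^*=0$.

We use the notation of the previous proof. The derivations of~\eqref{eq:stat}, \eqref{eq:key}, and the first two equalities in~\eqref{eq:err} do not involve domination, and here $\frac13\le H\le4$. From~\eqref{eq:stat} and $\ell''\le4$ we get $|g|\le4m|\delta|$. Since $\ell'''(z;\theta)=u/(u^2+\theta^2)$ for $u>0$, with high probability
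\[
m^2\,|b-\aloo|=\frac{m^2\delta^2\,T}{2H}\ge\frac{g^2\,T}{128},
\qquad\text{where}\quad T\triangleq\frac1m\sum_{j\ne i}\frac{u_j}{u_j^2+\zeta_{j1}^2}.
\]
Fix $\eta>0$. With high probability $|a|,|b|\le\eta$, so that $|\zeta_{j1}|\le\eta$ for all $j$. The law of large numbers then gives
\[
T\ge\frac1m\sum_{j\ne i}\frac{u_j}{u_j^2+\eta^2}=\frac12\log\big(1+\eta^{-2}\big)+o_p(1).
\]
Since $\eta$ is arbitrary, $T\to\infty$ in probability. Also $|g-x_i|\le4|a|=o_p(1)$, so $g^2$ converges in distribution to $x^2$, which is almost surely positive. Therefore $g^2T\to\infty$ in probability.
\end{proof}

\end{document}
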